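\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title[Local uniqueness of normalized Nash equilibria]{A short proof of local uniqueness \\ of normalized Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For nonconvex generalized Nash equilibrium problems (GNEP) with shared constraints, Shikhman proved that nondegenerate normalized Nash equilibria are locally unique. We derive this theorem in a few lines, with unchanged assumptions and conclusion. Being affine in the multipliers, the Karush-Kuhn-Tucker equations factor through a square matrix which depends on the strategies alone. Local uniqueness then follows from the continuity of its determinant. Estimates of multipliers, identification of active constraints and the inverse function theorem are not needed. We also prove, without jet transversality, that all normalized Nash equilibria are nondegenerate for a dense $G_\delta$-set of GNEPs. An open and dense set is obtained if there are no individual constraints or if the feasible sets are bounded. A counterexample shows that the openness asserted in the literature fails in general.
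\end{abstract}

\maketitle

\section{Introduction}

We study generalized Nash equilibrium problems (GNEP) in which the players are subject to individual constraints and to constraints shared by all of them. Nash equilibria of such games typically come in continua, see \cite{dorsch:2013}. Rosen \cite{rosen:1965} selected among them the normalized ones, where the players' multipliers for the shared constraints stand in prescribed proportions. He proved existence and uniqueness results for them under convexity assumptions. Their connection with variational inequalities is explained in \cite{facchinei:2007}. For the nonconvex case, Shikhman \cite{shikhman:2022} introduced a notion of nondegeneracy, which combines linear independence of the active gradients, strict complementarity and a second-order condition. His main result states that nondegenerate normalized Nash equilibria are locally unique \cite[Theorem 3.6]{shikhman:2022}. More recently, stability of equilibria together with their multipliers has been characterized in \cite{diao:2026} and \cite{tang:2026}.

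The purpose of this paper is to give a simpler proof of Shikhman's result, see Theorem \ref{thm:unique}. The shortest earlier route known to us is the one of Fiacco and McCormick \cite{fiacco:1968}, carried over to variational inequalities in \cite{tobin:1986}. Like the proof in \cite{shikhman:2022}, it uses the inverse (or implicit) function theorem to isolate a point \emph{together with its multipliers}. A second argument must then show that nearby equilibria have nearby multipliers. We replace both steps by the single identity (\ref{eq:factor}), which holds for all multipliers, however large.

In \cite[Theorem 3.4, Corollary 3.7]{shikhman:2022} it is further stated that nondegeneracy, and hence local uniqueness, is generic. The introduction of that paper explains this term as density, whereas its formal definition asks for an open and dense set of GNEPs. The proofs there rest on the jet transversality theorems from \cite{guenzel:2008,jongen:2000}. We obtain density in full generality directly from Sard's theorem. We obtain open and dense sets for GNEPs without individual constraints and for GNEPs with bounded feasible sets, see Theorem \ref{thm:generic} and Corollary \ref{cor:unique}. We do not prove the unrestricted openness assertion, because it is false, see Example \ref{ex:open}.

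Section \ref{sec:nne} collects the definitions. Section \ref{sec:lu} contains the entire proof of the main result. Genericity is treated in Section \ref{sec:gen}.

As for notation, $Dh$ is the Jacobian of a mapping $h$ and $D^Th$ is its transpose, so that gradients are rows. Hessians are written as $D^2h$. A bump function is a nonnegative $C^\infty$-function with compact support.

\section{Normalized Nash equilibrium}
\label{sec:nne}

We work in the setting of \cite{shikhman:2022}. Player $\nu \in \mathcal{N}=\{1,\ldots,N\}$ controls the block $x^\nu \in \R^{n_\nu}$ of $x=(x^\nu,x^{-\nu}) \in \R^n$ and faces the problem
\[
 P_\nu(x^{-\nu}): \quad \min_{x^\nu} f^\nu(x) \quad \mbox{s.t.} \quad
 g^\nu_j(x^\nu) \geq 0,\ j \in \mathcal{J}^\nu, \quad G_j(x) \geq 0,\ j \in \mathcal{J}.
\]
The index sets are finite, and all defining functions are of class $C^2$. We list the individual constraints $g^\nu_j$ of all players and the shared constraints $G_j$ as $c_1,\ldots,c_m$, regarded as functions of $x$. The feasible set and the active index set at $x$ are
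\[
 X=\{x \in \R^n \mid c(x) \geq 0\}, \qquad I(x)=\{j \mid c_j(x)=0\}.
\]
Positive parameters $r=(r^\nu, \nu \in \mathcal{N})$ are arbitrary, but fixed throughout.

\begin{definition}[Normalized Nash equilibrium, \cite{rosen:1965}]
A point $\bar x \in X$ is a Nash equilibrium if every $\bar x^\nu$ solves $P_\nu(\bar x^{-\nu})$. It is normalized if, moreover, the Karush-Kuhn-Tucker (KKT) conditions of these problems hold, and the multipliers $\Lambda^\nu_j$ of the shared constraints can be chosen with $r^1\Lambda^1_j=\ldots=r^N\Lambda^N_j$ for all $j \in \mathcal{J}$.
\end{definition}

Multiply the stationarity condition of player $\nu$ by $r^\nu$. Each constraint $c_j$ then carries just one multiplier $\mu_j$. In terms of the pseudogradients
\[
 \mathcal{G}_f(x)=\left(r^\nu D_{x^\nu}f^\nu(x), \nu \in \mathcal{N}\right)^T, \qquad
 \mathcal{G}_L(x,\mu)=\mathcal{G}_f(x)-D^Tc(x)\,\mu,
\]
a Nash equilibrium is therefore normalized exactly if it satisfies the next definition.

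\begin{definition}[Normalized KKT-point, \cite{shikhman:2022}]
A point $\bar x \in X$ is a normalized KKT-point if there is a multiplier vector $\bar\mu \geq 0$ with
\[
 \mathcal{G}_L(\bar x,\bar\mu)=0, \qquad \bar\mu_j c_j(\bar x)=0, \quad j=1,\ldots,m.
\]
It is locally unique if some neighborhood of $\bar x$ in $\R^n$ contains no other normalized KKT-point.
\end{definition}

With such a pair $(\bar x,\bar\mu)$ we associate the matrix and the subspace
\[
 H=D_x\mathcal{G}_L(\bar x,\bar\mu), \qquad
 \mathcal{T}=\{\xi \in \R^n \mid Dc_j(\bar x)\xi=0,\ j \in I(\bar x)\}.
\]
Note that $\mathcal{T}^\perp$ is spanned by the gradients of the active constraints.

\begin{definition}[Nondegeneracy, \cite{shikhman:2022}]
A normalized KKT-point $\bar x$ with multiplier vector $\bar\mu$ is nondegenerate if
\begin{itemize}
 \item[] ND1: $Dc_j(\bar x)$, $j \in I(\bar x)$, are linearly independent (GNEP-LICQ),
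 \item[] ND2: $\bar\mu_j>0$ for all $j \in I(\bar x)$,
 \item[] ND3: $\xi \in \mathcal{T}$ and $H\xi \in \mathcal{T}^\perp$ imply $\xi=0$.
\end{itemize}
\end{definition}

Under ND1 the vector $\bar\mu$ is unique. If the columns of $V$ form a basis of $\mathcal{T}$, then ND3 says that $V^THV$ is nonsingular, which is its form in \cite{shikhman:2022}.

\section{Local uniqueness}
\label{sec:lu}

Every normalized KKT-point, paired with any of its multiplier vectors, is a zero of the $C^1$-mapping $\mathcal{F}:\R^{n+m} \to \R^{n+m}$ given by
\[
 \mathcal{F}(x,\mu)=\begin{pmatrix} \mathcal{G}_f(x)-D^Tc(x)\,\mu \\ \mu_jc_j(x),\ j=1,\ldots,m \end{pmatrix}.
\]

\begin{theorem}[Nondegeneracy and local uniqueness]
\label{thm:unique}
Every nondegenerate normalized KKT-point, and thus every nondegenerate normalized Nash equilibrium, is locally unique.
\end{theorem}

\begin{proof}
Let $\bar x$ be nondegenerate with multiplier vector $\bar\mu$. Since $\mathcal{F}$ is affine in $\mu$ and $\mathcal{F}(\bar x,\bar\mu)=0$, we have for all $(x,\mu)$:
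\begin{equation}
\label{eq:factor}
 \mathcal{F}(x,\mu)=\mathcal{F}(x,\bar\mu)+D_\mu\mathcal{F}(x,\bar\mu)(\mu-\bar\mu)
 =M(x)\begin{pmatrix} x-\bar x \\ \mu-\bar\mu \end{pmatrix},
\end{equation}
where
\[
 M(x)=\left(\int_0^1 D_x\mathcal{F}\big(\bar x+s(x-\bar x),\bar\mu\big)\,ds, \quad D_\mu\mathcal{F}(x,\bar\mu)\right).
\]
This square matrix is continuous in $x$ and does not depend on $\mu$. The kernel of $M(\bar x)=D\mathcal{F}(\bar x,\bar\mu)$ consists of the pairs $(\xi,\eta)$ with
\begin{equation}
\label{eq:kernel}
 H\xi=D^Tc(\bar x)\,\eta, \qquad \bar\mu_j\,Dc_j(\bar x)\xi+c_j(\bar x)\,\eta_j=0, \quad j=1,\ldots,m.
\end{equation}
For $j \notin I(\bar x)$ we have $\bar\mu_j=0$ and thus $\eta_j=0$. Hence, $H\xi \in \mathcal{T}^\perp$. For $j \in I(\bar x)$ we get $Dc_j(\bar x)\xi=0$ from ND2. Hence, $\xi \in \mathcal{T}$. Now ND3 gives $\xi=0$, and then ND1 gives $\eta=0$. So $\det M(x) \neq 0$ at $\bar x$ and, by continuity, for all $x$ near $\bar x$. For these $x$ and any $\mu$, the equation $\mathcal{F}(x,\mu)=0$ forces $x=\bar x$ by (\ref{eq:factor}).
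\end{proof}

\begin{remark}[Comparison with earlier proofs]
The proof in \cite{shikhman:2022} starts from a sequence of normalized KKT-points tending to $\bar x$. It bounds their multipliers, shows that these converge to $\bar\mu$, identifies the active constraints, quotes a theorem on bordered matrices, and applies the inverse function theorem. The mapping $\mathcal{F}$ and the computation (\ref{eq:kernel}), which we take from the classical argument \cite{fiacco:1968,tobin:1986}, replace the third and the fourth of these steps. The other three are removed by (\ref{eq:factor}). Writing a mapping as a matrix times an increment is Hadamard's lemma, and such slope matrices are a common tool in interval analysis \cite{neumaier:1990}. The affine dependence on $\mu$ also underlies the multiplier expressions of \cite{nie:2019}. What we add is the observation that the slope matrix can be chosen free of $\mu$, so that the multipliers never have to be localized. \qed
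\end{remark}

\section{Genericity}
\label{sec:gen}

Let $\mathcal{C}$ be the space of all tuples $d=(f,g,G)$ of defining functions. Each scalar component $d_i$ has its own domain, namely $\R^{n_\nu}$ for $g^\nu_j$ and $\R^n$ otherwise. For a tuple $\varepsilon=(\varepsilon_i)$ of continuous positive functions on these domains we put
\[
 \|d\|_\varepsilon=\max_i\, \sup_w \frac{|d_i(w)|+\|Dd_i(w)\|+\|D^2d_i(w)\|}{\varepsilon_i(w)}.
\]
As in \cite{shikhman:2022}, $\mathcal{C}$ carries the product of the strong (Whitney) $C^2$-topologies. The sets $\{e \in \mathcal{C} \mid \|e-d\|_\varepsilon<1\}$ form a neighborhood base at $d$. We denote by $\mathcal{D} \subset \mathcal{C}$ the set of GNEPs for which GNEP-LICQ holds at all feasible points and all normalized KKT-points are nondegenerate.

We use Sard's theorem \cite{sard:1942}: if $\Phi \in C^k(\R^{l},\R^{q})$ with $k>\max\{l-q,0\}$, then almost every point of $\R^q$ is a regular value, i.e.\ $D\Phi$ has rank $q$ at each of its preimages. For $(a,b) \in \R^n \times \R^m$ let $d_{a,b}$ be the GNEP with objectives $f^\nu(x)-(a^\nu)^Tx^\nu/r^\nu$ and constraints $c_j(x)-b_j$. Its pseudogradient is $\mathcal{G}_f-a$. Individual constraints remain individual, so $d_{a,b} \in \mathcal{C}$. In nonlinear programming, Sard's theorem was applied to such perturbations in \cite{spingarn:1979,fujiwara:1982}. We treat ND1--ND3 at once by means of Kojima's mapping \cite{kojima:1980}, in the differentiable form of Zangwill and Garcia \cite{zangwill:1981}.

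\begin{lemma}[Linear perturbations]
\label{lem:sard}
Let $d \in \mathcal{C}$. For almost all $(a,b)$, every normalized KKT-point of $d_{a,b}$ is nondegenerate. If $d$ is of class $C^\infty$, then $d_{a,b} \in \mathcal{D}$ for almost all $(a,b)$.
\end{lemma}

\begin{proof}
Let $p(s)=\max\{s,0\}^2$ act componentwise, and let $(a,b)$ be a regular value of the $C^1$-mapping
\[
 \Phi:\R^{n+m} \to \R^{n+m}, \qquad \Phi(x,y)=\big(\mathcal{G}_L(x,p(y)),\ c(x)-p(-y)\big).
\]
Given a normalized KKT-point $x$ of $d_{a,b}$ with multiplier vector $\mu$ and active index set $I$, put $y_j=\sqrt{\mu_j}-\sqrt{c_j(x)-b_j}$. By complementarity, $p(y)=\mu$ and $p(-y)=c(x)-b$. Hence, $\Phi(x,y)=(a,b)$, and
\[
 D\Phi(x,y)=\begin{pmatrix} H & -D^Tc(x)\diag p'(y) \\ Dc(x) & \diag p'(-y) \end{pmatrix}
\]
is nonsingular. No column vanishes, so all $y_j \neq 0$, which is ND2. The lower rows with $j \in I$ are $(Dc_j(x),0)$, which gives ND1. Suppose that $\xi \in \mathcal{T}$ and $H\xi=\sum_{j \in I}\eta_jD^Tc_j(x)$. Put $\zeta_j=\eta_j/p'(y_j)$ for $j \in I$, and $\zeta_j=-Dc_j(x)\xi/p'(-y_j)$ otherwise. Then $(\xi,\zeta)$ lies in the kernel of $D\Phi(x,y)$, so $\xi=0$. This is ND3, and Sard's theorem yields the first assertion.

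If $c$ is of class $C^\infty$, Sard's theorem also applies to $(c_j)_{j \in I}$ for each nonempty $I \subset \{1,\ldots,m\}$. For almost all $b$, every $(b_j)_{j \in I}$ is thus a regular value of $(c_j)_{j \in I}$. This gives GNEP-LICQ at all feasible points of $d_{a,b}$.
\end{proof}

Call a feasible point $x$ \emph{exceptional} for $d$ if it violates GNEP-LICQ or is a degenerate normalized KKT-point. Let $Jd(x)$ be the finite-dimensional vector of the values, gradients and Hessians of all $d_i$ at $x$, or at $x^\nu$ for the individual constraints of player $\nu$.

\begin{lemma}[Exceptional points]
\label{lem:closed}
There is a nonempty closed set $\Sigma$, independent of $d$ and $x$, such that $x$ is exceptional for $d$ if and only if $Jd(x) \in \Sigma$.
\end{lemma}

\begin{proof}
We have seen that $D\mathcal{F}$ is nonsingular at a nondegenerate normalized KKT-point. The converse is read off from (\ref{eq:kernel}). If ND2 fails, then $D\mathcal{F}$ has a zero row. If ND1 or ND3 fails, then $H\xi=D^Tc\,\eta$ for some $(\xi,\eta) \neq 0$ with $\xi \in \mathcal{T}$ and $\eta$ supported on the active indices, and this pair solves (\ref{eq:kernel}). Consequently, $x$ is exceptional if and only if $c \geq 0$ and one of the following holds at $x$:
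\begin{itemize}
 \item[(i)] $D^Tc\,\eta=0$ and $\eta_jc_j=0$, $j=1,\ldots,m$, for some unit vector $\eta$,
 \item[(ii)] $\mathcal{F}=0$ and $\det D\mathcal{F}=0$ for some $\mu \geq 0$.
\end{itemize}
All these expressions are polynomials in $\eta$, $\mu$ and the entries of $Jd(x)$. Regarding the latter as independent variables, we obtain a set $\Sigma$, which contains $0$.

Take a convergent sequence in $\Sigma$. Along a subsequence, either (i) holds with convergent $\eta$, or (ii) holds with convergent $\mu$, or (ii) holds with $\|\mu\| \to \infty$ and convergent $\mu/\|\mu\|$. In the first two cases the condition passes to the limit. In the third case we divide $\mathcal{F}=0$ by $\|\mu\|$ and obtain (i) in the limit. Hence, $\Sigma$ is closed.
\end{proof}

The passage to the strong topology follows the usual pattern of cutting off and applying Baire's theorem, cf.\ \cite{hirsch:1976}.

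\begin{theorem}[Genericity of nondegeneracy]
\label{thm:generic}
The following holds.
\begin{itemize}
 \item[(a)] $\mathcal{D}$ is a dense $G_\delta$-subset of $\mathcal{C}$.
 \item[(b)] If there are no individual constraints, then $\mathcal{D}$ is also open.
 \item[(c)] $\mathcal{D}$ contains an open and dense subset of the subspace $\mathcal{B} \subset \mathcal{C}$ of GNEPs with bounded feasible sets.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal{D}(K)$ consist of the GNEPs without exceptional points in $K \subset \R^n$, so that $\mathcal{D}=\mathcal{D}(\R^n)$. For $d \in \mathcal{D}(K)$, the continuous function $\delta(x)=\operatorname{dist}(Jd(x),\Sigma)$ is positive on $K$ by Lemma \ref{lem:closed}, and
\begin{equation}
\label{eq:open}
 \|Je(x)-Jd(x)\|<\delta(x) \mbox{ for all } x \in K \quad \Longrightarrow \quad e \in \mathcal{D}(K).
\end{equation}
Without individual constraints all domains equal $\R^n$, and we may take a small multiple of $\delta$ for every $\varepsilon_i$. This proves (b). For compact $K$, small constants $\varepsilon_i$ suffice in (\ref{eq:open}), so $\mathcal{D}(K)$ is always open. Exhausting $\R^n$ by a sequence of closed balls, we see that $\mathcal{D}$ is a $G_\delta$-set.

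For density, fix any $d \in \mathcal{C}$ and any $\varepsilon$. The set $E=\{e \in \mathcal{C} \mid \|e-d\|_\varepsilon<\infty\}$ is a complete metric space with respect to $\|\cdot\|_\varepsilon$. Let $K$ be compact. Since the $\varepsilon_i$ are bounded on compact sets, (\ref{eq:open}) shows that $\mathcal{D}(K) \cap E$ is open in $E$. It is also dense in $E$. Indeed, let $e \in E$, and choose bump functions $\chi_i$ equal to one near $K$, or near its projection to $\R^{n_\nu}$ for the individual constraints of player $\nu$. By the Weierstrass theorem, there is a tuple $h \in \mathcal{C}$ of polynomials with $h_i$ arbitrarily $C^2$-close to $e_i$ on the support of $\chi_i$. By Lemma \ref{lem:sard}, we may assume $h \in \mathcal{D}$. The functions $e_i+\chi_i(h_i-e_i)$ then define an element of $\mathcal{D}(K)$ arbitrarily close to $e$ in $E$. By Baire's theorem, $\mathcal{D} \cap E$ is dense in $E$. In particular, $\|e-d\|_\varepsilon<1$ for some $e \in \mathcal{D}$, and (a) follows.

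For (c), let $d \in \mathcal{B}$ have the compact feasible set $X$. Let $\mathcal{W}$ be the open set of GNEPs whose constraint functions are everywhere strictly smaller than those of $d$. It meets every neighborhood of $d$: subtract from each constraint function a series $\sum_k\alpha_k\beta_k$, where the bump function $\beta_k$ is positive on the ball of radius $k$ in its domain, and the $\alpha_k>0$ decrease fast enough. All GNEPs in $\mathcal{W}$ have their feasible sets in $X$. Hence, $\mathcal{W} \cap \mathcal{D}=\mathcal{W} \cap \mathcal{D}(X)$ is open and contained in $\mathcal{B}$. By (a), its closure contains $d$. The union of these sets over $d \in \mathcal{B}$ is as required.
\end{proof}

Theorems \ref{thm:unique} and \ref{thm:generic} combine as follows.

\begin{corollary}[Genericity and local uniqueness]
\label{cor:unique}
For a dense $G_\delta$-set of GNEPs, all normalized KKT-points, and thus all normalized Nash equilibria, are locally unique. Among GNEPs without individual constraints, and among GNEPs with bounded feasible sets, this holds on an open and dense set.
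\end{corollary}

In general, the dense $G_\delta$-set cannot be replaced by an open and dense one, contrary to \cite[Theorem 3.4, Corollary 3.7]{shikhman:2022}. The reason is that a local change of an individual constraint acts on an unbounded cylinder in $\R^n$, along which $\delta$ from (\ref{eq:open}) need not stay away from zero.

\begin{example}[Failure of openness]
\label{ex:open}
Let three players control the scalar variables $t$, $u$, $v$, respectively, and write $x=(t,u,v)$. The only constraint is $g(t) \geq 0$ for the first player. (A shared constraint $G \equiv 1$ may be added without effect.) Choose a sequence $(q_k)_{k \geq 1}$ which is dense in $(-1,1)$, and a $C^\infty$-function $\varphi$ with $\varphi(u)=q_k+(u-k)^2$ for $|u-k| \leq \frac13$. Let $d_0$ be given by
\[
 g=t, \quad f^1=t, \quad f^2=\tfrac12(u-v)^2, \quad f^3=\tfrac12\big(v-u+\varphi(u)-t\big)^2.
\]
We claim that GNEPs with a whole segment of normalized Nash equilibria are dense in an open neighborhood $\mathcal{U}$ of $d_0$. Every open and dense subset of $\mathcal{C}$ then contains such a GNEP.

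\emph{Choice of $\mathcal{U}$.} For any GNEP put $\Psi=(D_uf^2,D_vf^3)$. We first require that everywhere
\[
 |g(t)-t|<1, \quad Dg>0, \quad D_tf^1>0, \quad D^2_uf^2>0, \quad D^2_vf^3>0.
\]
Then $g$ has a unique zero $\tau$, and $\tau \in (-1,1)$. Every zero of $\Psi$ with $t=\tau$ is a normalized Nash equilibrium. Indeed, the first player minimizes an increasing function on $[\tau,\infty)$ with multiplier $D_tf^1/Dg>0$, and the other two are at stationary points of convex functions.

For $d_0$ the mapping $\Psi$ is $\Psi_0=(u-v,\ v-u+\varphi(u)-t)$, with zeros $(\varphi(u),u,u)$. Let $B_k$ be the closed ball of radius $\frac{1}{3k}$ around $(q_k,k,k)$. All zeros of $\Psi_0$ on $\partial B_k$ satisfy $t>q_k$. Hence, for some $0<\gamma_k<\frac{1}{3k}$, there are none in the compact set
\[
 S_k=\partial B_k \cap \{t \leq q_k+\gamma_k\}.
\]
Let $Z_k$ be the closed disc of radius $\gamma_k$ around $(q_k,k,k)$ in the plane $u=k$. On this plane, $\Psi_0$ is an affine bijection $A_k$ onto $\R^2$ which vanishes at the center of $Z_k$. If $\Psi$ is uniformly close enough to $\Psi_0$ on $B_k$, then $\Psi$ has no zero in $S_k$. It does have a zero in $Z_k$, by Brouwer's fixed point theorem applied to $A_k^{-1} \circ (\Psi_0-\Psi):Z_k \to Z_k$. The balls $B_k$ form a locally finite family, so we can choose the open neighborhood $\mathcal{U}$ such that both properties hold for all $k$.

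\emph{Singular points.} Let $d \in \mathcal{U}$, and let $x_k=(t_k,u_k,v_k)$ minimize $t$ among the zeros of $\Psi$ in $B_k$. Then $t_k \leq q_k+\gamma_k$ and $x_k \notin S_k$, so $x_k$ is interior to $B_k$. The matrix $D_{(u,v)}\Psi(x_k)$ is singular, since otherwise the implicit function theorem would provide zeros in $B_k$ with smaller $t$. Because of $|t_k-q_k| \leq \frac{1}{3k}$, a subsequence of $(t_k)$ converges to $\tau$.

\emph{Perturbation.} Fix a bump function $\chi$ on $\R$ equal to one on $[-2,2]$. Replace $g$ by $g-g(t_k)\chi$, which vanishes at $t_k$. Along the subsequence this change becomes arbitrarily small. With $k$ fixed, let $Q^\nu$ be the second-order Taylor polynomial of $f^\nu$ at $x_k$, and replace $f^\nu$, $\nu=2,3$, by
\[
 f^\nu+\chi\big(\|x-x_k\|/\rho\big)\,(Q^\nu-f^\nu).
\]
The derivatives of order $l \leq 2$ of the cutoff factor are $O(\rho^{-l})$. On its support, those of $Q^\nu-f^\nu$ are $o(\rho^{2-l})$. So this change, too, becomes arbitrarily small in the strong topology as $\rho \to 0$. We obtain a GNEP in $\mathcal{U}$, as close to $d$ as desired, whose constraint vanishes at $t_k$. Near $x_k$, its mapping $\Psi$ is the affine function $D\Psi(x_k)(x-x_k)$. Since $D_{(u,v)}\Psi(x_k)$ is singular, this function vanishes on a segment through $x_k$ in the plane $t=t_k$. All points of the segment are normalized Nash equilibria, and the claim is proved. \qed
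\end{example}

\end{document}
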